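# Resource Allocation for Graph Clustering: Efficient Algorithms and Low-Degree Lower Bounds for Every Cost of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a measurement budget is needed to cluster $n$ nodes efficiently, when the accuracy of each pairwise observation is chosen in advance and paid for according to an arbitrary cost function. We give an explicit max–min formula in terms of the cost function and the number $r$ of clusters. Above this budget, a multi-scale allocation and a polynomial-time algorithm exactly recover every clustering whose clusters have at least $n/(2r)$ nodes. Below it, for uniformly random labels and growing $r$, low-degree polynomials do asymptotically no better than a trivial estimator under *every* non-adaptive allocation. The two bounds agree up to polylogarithmic factors in budget and accuracy.

Drawing the uncertainties i.i.d. is statistically optimal up to a logarithmic factor in accuracy, but it can force low-degree decoders to spend nearly $r$ times as much as our algorithm. When an observation with bias $\theta$ costs $\theta^\gamma$, a gap between the statistical budget and our formula opens exactly when $\gamma>4$. The lower bound comes from running a correlation decay recursion in a normed algebra of polynomials.

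## 1. Introduction

Many similarity graphs are built at a price. One decides which pairs of nodes to compare, and how many votes or how much instrument time each comparison receives. The clusters must then be computed from the resulting graph.

Chen, Lim & Xu (2014) formalized this allocation problem. They showed that a weighted convex program recovers $r$ clusters of comparable size when the error probabilities $P_{ij}$ are i.i.d. and
$$\mathbb E(1-2P_{ij})^2\gtrsim \frac{r^2\log n}{n}. \tag{1}$$
They then maximized the left side under a budget, and found that concentrating the resource on fewer pairs can help. This optimizes a sufficient condition, for one decoder, over i.i.d. allocations. Their converse covers two clusters. It remained unknown what the best allocation and the best efficient decoder can achieve with many clusters.

**Our contributions:**

Let $c(w)$ be the least expected cost of an observation with $\mathbb E(1-2P)^2=w$. We show that the problem is governed by
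$$\sup_{r\le s\le n}\ \inf_{s\le m\le n}\ \min\left\{s^2\,c\Big(\frac rs\Big),\ \ sm\,c\Big(\frac{r^{3/2}}{\sqrt{sm}}\Big),\ \ m^2\,c\Big(\frac{r^2}{m}\Big)\right\}.$$
The three terms are the prices of three ways to double a set of $s$ clustered nodes. The budget is determined by the most expensive scale $s$.

Up to polylogarithmic factors, outside and inside $c$, this budget suffices in polynomial time for clusters of size at least $n/(2r)$ (Theorem 1). For random labels and large $r$, it is also necessary for polynomials of polylogarithmic degree (Theorem 2). The lower bound holds for every matrix $P$ fixed before the observations are made. The matrix may contain hubs, dense blocks, noiseless entries and any number of accuracy levels. As usual, a low-degree bound is evidence of computational hardness and does not rule out every polynomial-time algorithm.

These results reveal a computational benefit of non-uniformity. With unlimited computation, i.i.d. allocations are essentially optimal (Theorem 3). With limited computation, it can be much better to concentrate the resource on a few *nodes*. In Model 2 of Chen, Lim & Xu, with $r\lesssim\sqrt n/\log n$, our allocation costs $\tilde O(nr)$, whereas i.i.d. allocations need $\tilde\Omega(nr^2)$ for low-degree decoding.

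### 1.1. Related Work

**Planted partition with many clusters:** Chen & Xu (2016) studied the statistical and algorithmic thresholds under uniform noise. Schramm & Wein (2022) introduced cumulant lower bounds for low-degree estimation, and Sohn & Wein (2025) developed a dual certificate method. Luo & Gao (2023) and Chin et al. (2025) proved low-degree bounds for block models with many clusters, in which all pairs are measured alike. De & Kunisky (2025) treat spiked matrices with a given inhomogeneous variance profile.

**Clustering with a faulty oracle:** Mazumdar & Saha (2017) consider unit-cost queries with a single bias $\delta$, and show that $\Omega(nr/\delta^2)$ are needed. For nearly balanced clusters, Peng & Zhang (2021) use $\tilde O(nr/\delta^2+r^4/\delta^4)$ queries in polynomial time, and ask whether this is nearly optimal. Mukherjee et al. (2022) and Zurek & Chen (2023) handle unbalanced clusters. Our subroutines build on familiar ideas: growing a clustered subset and counting common neighbors (Condon & Karp, 2001; Mazumdar & Saha, 2017; Larsen et al., 2020).

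**Lower bounds over all designs:** The closest result is by Mardia, Verchand & Wein (2024), who prove low-degree bounds for *detecting* a planted clique from an arbitrary set of non-adaptive queries. Like them, we first condition on the most heavily measured nodes. Our problem involves estimation, many clusters and arbitrary costs, and the rest of the proof is different.

**Correlation decay:** We use the telescoping recursion for colorings of Gamarnik & Katz (2012), a relative of the method of Weitz (2006). Liu et al. (2019) ran such recursions with complex weights. We run one with formal variables, which bounds a weighted sum of squared cumulants without enumerating subgraphs.

## 2. Problem Setup and Algorithms

### 2.1. Model

Throughout, $n$ is large and $r$ is an integer with $2\le r\le n/\log^3 n$. The letter $C$ denotes universal constants. For a pair $e=ij$, let $Y^*_e=1$ if $i$ and $j$ are in the same cluster, and $Y^*_e=0$ otherwise.

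A clustering is *admissible* if all its clusters have at least $n/(2r)$ nodes. Our algorithms handle every admissible clustering. Our lower bounds use the *uniform prior*, under which the labels $z_i$ are i.i.d. uniform on $[r]$. This prior is admissible with probability $1-o(1)$.

An *allocation* assigns an error probability $P_e\in[0,1/2]$ to each pair. It may be random, but it is chosen independently of the clustering and before any observation. The decoder knows $P$ and sees one bit $A_e$ per pair, obtained by flipping $Y^*_e$ independently with probability $P_e$. We write $w_e=(1-2P_e)^2$.

The allocation costs $\sum_eM(P_e)$. Here $M:[0,1/2]\to[0,\infty]$ is any measurable function with $M(1/2)=0$, and it may depend on $n$. For $w\in[0,1]$ define
$$c(w)=\inf\{\mathbb E_QM(P):\ \mathbb E_Q(1-2P)^2=w\},$$
and put $c(w)=c(1)$ for $w>1$. The function $c$ is nondecreasing and is convex on $[0,1]$. It satisfies $c(0)=0$ and $c(w_e)\le M(P_e)$.

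For $\lambda>0$ and real $s\in[r,n]$, let
$$\Gamma_\lambda(s)=\inf_{s\le m\le n}\min\left\{s^2c\Big(\frac{\lambda r}s\Big),\ sm\,c\Big(\frac{\lambda r^{3/2}}{\sqrt{sm}}\Big),\ m^2c\Big(\frac{\lambda r^2}{m}\Big)\right\}, \tag{2}$$
where $m$ is also real. Finally, define
$$B_{\rm comp}(\lambda)=\sup_{r\le s\le n}\Gamma_\lambda(s),\qquad B_{\rm stat}(\lambda)=\Gamma_\lambda(n)=n^2c(\lambda r/n).$$

### 2.2. Our Algorithm

Let $L=C_0\log n$ for a large constant $C_0$, and fix $B>B_{\rm comp}(L)$. To *measure pairs at level $w$*, draw their error probabilities i.i.d. from a distribution that nearly attains $c(w)$, and set $X_e=(1-2P_e)(A_e-P_e)$. For a fixed clustering,
$$\mathbb EX_e=wY^*_e,\qquad \mathbb EX_e^2\le w,\qquad |X_e|\le1. \tag{3}$$

Order the nodes at random. Let $V_k$ consist of the first $n_k$ nodes, where $n_0=\lceil Lr\rceil$ and $n_k=\min(2n_{k-1},n)$. Stage $k$ clusters $V_k$, and we stop once $n_k=n$. The *scale* of stage $k$ is $s=r$ if $k=0$, and $s=n_{k-1}$ otherwise.

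Put $u=\lceil s/(4r)\rceil$. At stage 0, the *anchors* are the singletons in $V_0$. At later stages, the anchors are the sets formed by the first $u$ members of each cluster of $V_{k-1}$. It suffices to decide, for each anchor $T$ and each node $j\in V_k\setminus T$, whether $j$ belongs to the cluster of $T$.

Each stage uses a term of (2), with $\lambda=L$, that is smaller than $B$. It uses the first term whenever possible.

1. **Direct step.** Measure the pairs in $V_k$ at level $w=\min(1,Lr/s)$. Accept if $\sum_{i\in T}X_{ij}>uw/2$.

2. **Relay step.** Let $N=\max(\lceil m\rceil,n_0)$. Measure the pairs between $V_k$ and the first $N$ nodes at level $w=Lr^{3/2}/\sqrt{sm}$. Accept if
$$\sum_vX_{jv}\sum_{i\in T}X_{iv}>\frac{Nuw^2}{32r}, \tag{4}$$
where $v$ ranges over those of the first $N$ nodes that lie outside $T\cup\{j\}$.

3. **Convex step.** Measure the pairs among the first $\lceil m\rceil$ nodes at level $Lr^2/m$. Cluster all these nodes with the program of Chen, Lim & Xu.

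None of the measurements depends on an observation. A pair requested by several stages is observed once, at the smallest requested error probability. The decoder adds random flips to reproduce the error probability that each stage requested.

## 3. Theoretical Guarantees

The theorems in this section are proved in the appendices.

### 3.1. Main Theorems

**Theorem 1.** *For every cost function and every $B>B_{\rm comp}(L)$, the allocation of Section 2.2 has expected cost at most $CB\log^2n$. Its decoder runs in polynomial time and recovers each admissible clustering with probability $1-o(1)$.*

For an integer $D\ge1$, let $\varepsilon=(C_1D^3\log n)^{-2}$, where $C_1$ is a large universal constant.

**Theorem 2.** *Fix any cost function and any deterministic allocation of cost less than $\varepsilon B_{\rm comp}(\varepsilon)$. Under the uniform prior, all polynomials $(f_e)$ of degree at most $D$ satisfy*
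$$\mathbb E\sum_e\big(f_e(A)-Y^*_e\big)^2\ \ge\ \Big(1-\frac Cr-\frac C{\log n}\Big)\,\mathbb E\sum_eY^*_e. \tag{5}$$

The estimator $f\equiv0$ has error $\mathbb E\sum_eY_e^*$. Thus, as $r\to\infty$, degree-$D$ polynomials gain only a vanishing fraction over it.

The coefficients of $f_e$ may depend arbitrarily on $P$. By Markov's inequality, (5) therefore also holds for random allocations of expected cost less than $\varepsilon^2B_{\rm comp}(\varepsilon)$.

**Remark 1.** *For polylogarithmic $D$, the two theorems evaluate the same formula at accuracies that differ by a polylogarithmic factor. If $c(2w)=O(c(w))$ uniformly in $w$, the budgets themselves differ by a polylogarithmic factor. For other costs the budgets can be far apart, since $c$ may blow up between the two accuracies.*

### 3.2. Unrestricted Decoders and I.I.D. Allocations

Without a computational constraint, only the scale $s=n$ matters.

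**Theorem 3.** *(a) If $B>B_{\rm stat}(L)$, then some i.i.d. allocation of expected cost at most $B$ allows exhaustive search to recover each admissible clustering with probability $1-o(1)$.*

*(b) For any deterministic allocation of cost less than $\frac12B_{\rm stat}(1/200)$, every decoder fails to recover $Y^*$ with probability at least $1/3$ under the uniform prior.*

Since $B_{\rm comp}(\lambda)\le B_{\rm stat}(\lambda r)$, part (b) supplies the converse for bounded $r$, where (5) may be vacuous.

For low-degree decoders, i.i.d. allocations face an additional barrier.

**Theorem 4.** *Let $r^2\le n$, and let the $P_e$ be i.i.d. with $\mathbb E[(1-2P_e)^2/P_e]\le4\varepsilon r^2/n$. Then (5) holds under the uniform prior, even if the coefficients of the polynomials depend on $P$.*

In particular, suppose that $P_e$ is bounded away from zero. Then low-degree methods cannot improve condition (1) by more than a polylogarithmic factor.

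## 4. Resource Allocation under Specific Costs

In this section $D$ is polylogarithmic, and low-degree statements refer to the uniform prior with $r\to\infty$.

**Model 1 (power costs):** Let $M(P)=(1-2P)^\gamma$ for a fixed $\gamma>0$. The linear model of Chen, Lim & Xu is the case $\gamma=1$. Here $c(w)=w^p$ on $[0,1]$, with $p=\max(1,\gamma/2)$, so Remark 1 applies.

**Corollary 1.** *The statistical budget is $n^{2-p}r^p$, up to polylogarithmic factors. Up to such factors, the following budget suffices in polynomial time and is necessary for low-degree polynomials:*
$$\begin{cases}n^{2-p}r^p,&\gamma\le4,\\ \min\{r^2,\ n^{2-p}r^{2p}\},&\gamma>4.\end{cases}$$

*Proof.* Take $\lambda=1$. The direct term is $s^{2-p}r^p$. For $p\le2$ it is largest at $s=n$, where it equals $\Gamma_1(n)$.

Let $p>2$. A term whose argument exceeds 1 cannot beat the direct term, so we may use $c(w)=w^p$ throughout. The other two terms are then smallest at $m=n$, and the relay term is the geometric mean of the direct and convex terms. Hence $\Gamma_1(s)=\min\{s^{2-p}r^p,n^{2-p}r^{2p}\}$, which is largest at $s=r$. ∎

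For comparison, meeting (1) costs at least of order $n^{2-p}r^{2p}$ and requires $r\lesssim\sqrt n$.

**Model 2 (inverse cost):** Let $M(P)=1/P-2$, as in Chen, Lim & Xu.

**Corollary 2.** *Let $r\le\sqrt n/(4L)$. An expected budget of $O(nr\log^3n)$ suffices in polynomial time, and $\Omega(nr)$ is necessary for any decoder. Every i.i.d. allocation of expected cost at most $\varepsilon nr^2$ satisfies (5).*

*Proof.* With $\theta=1-2P$ we have $M=2\theta/(1-\theta)\ge8\theta^2$, with equality at $\theta=1/2$. Thus $c(w)=8w$ for $w\le1/4$, and Theorem 3(b) gives the bound $\Omega(nr)$.

For $s\ge4Lr$, the direct term is at most $8Lrn$. For smaller $s$, the relay term with $m=16L^2r^3/s\in[s,n]$ equals $32L^2r^3\le2nr$. So $B_{\rm comp}(L)\le8Lrn$. The last claim follows from Theorem 4, since $\theta^2/P\le\theta/P=M$. ∎

**Model 3 (faulty oracle):** Let $M((1-\delta)/2)=1$ and $M(1/2)=0$, and let $M=\infty$ elsewhere. The cost is then the number of queries.

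**Corollary 3.** *Let $r=n^{a+o(1)}$ and $\delta^2=n^{-b}$, with $a,b>0$ fixed and $a+b<1$. Up to factors $n^{o(1)}$, the following number of non-adaptive queries suffices in polynomial time and is necessary for low-degree polynomials:*
$$\begin{cases}nr/\delta^2,&2a+2b<1,\\ nr/\delta^2+r^4/\delta^4,&2a+b<1<2a+2b.\end{cases}$$
*If $2a+b>1$, then (5) holds for every query set.*

*Proof.* Here $c(w)=w/\delta^2$ for $w\le\delta^2$, and $c(w)=\infty$ otherwise. Let $\lambda=n^{o(1)}$. Scales $s\ge\lambda r/\delta^2$ cost at most $\lambda nr/\delta^2$, with equality at $s=n$.

If $2a+2b<1$, every smaller scale has a relay term equal to $\lambda^2r^3/\delta^4\le nr$.

If $2a+2b>1$, the direct and relay terms are infinite at $s=r$. The convex term is finite only for $m\ge\lambda r^2/\delta^2$. When $2a+b<1$, its least value is $\lambda^2r^4/\delta^4$, and this value is available at every $s<\lambda r/\delta^2$. When $2a+b>1$, it is infinite. ∎

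This addresses the question of Peng & Zhang. Their term $r^4/\delta^4$ can be removed in the first regime. In the second regime it is necessary for non-adaptive low-degree methods.

## 5. Conclusion

One formula gives both a polynomial-time upper bound and a low-degree lower bound on the non-adaptive clustering budget, for every cost of accuracy and with the slack described in Remark 1. Its three terms correspond to three simple procedures, which together account for all that low-degree decoding can gain from the choice of allocation. We do not determine the logarithmic factors, and our lower bounds do not cover adaptive measurements.

## Appendix A. Proof of Theorem 1

We use Corollary 1 of Chen, Lim & Xu (2014), which states the following. Consider $N$ nodes in clusters of size at least $K$, with i.i.d. error probabilities satisfying $\mathbb E(\frac12-P)^2\ge c_2N\log N/K^2$ for a universal $c_2$. Then their weighted semidefinite program has $Y^*$ as its unique solution with probability at least $1-N^{-10}$.

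By the Chernoff bound for sampling without replacement, the following holds with probability $1-o(1)$: for every $N\ge Lr$, each cluster has at least $N/(4r)$ members among the first $N$ nodes. Fix such an order.

We analyze each stage with the anchors given by the true clustering, and then take a union bound. Independence between stages is not needed. Note that $s/(4r)\le u\le s/r$.

If a stage does not use the direct step, then its level satisfies $c(w)<c(Lr/s)$. Hence $w<\min(1,Lr/s)$. For both the relay and the convex step, this gives
$$m>rs\ge2s,\qquad uw\le L. \tag{6}$$

**Direct step.** If $w=1$, the observations are noiseless. Otherwise $uw\ge L/4$. By (3) and Bernstein's inequality, each test errs with probability at most $2\exp(-L/C)$.

**Relay step.** Put $H_v=\sum_{i\in T}X_{iv}$ and $\Lambda=Nuw^2\ge L^2r^2/4$. The summands $X_{jv}H_v$ in (4) are independent, and the two factors of each are independent.

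If $j$ is outside the cluster of $T$, every summand has mean zero. Otherwise, since $N\ge2s$ and $N\ge Lr$, the mean of the sum is at least
$$uw^2\Big(\frac N{4r}-u-1\Big)\ge\frac{\Lambda}{16r}=:\mu.$$
In both cases the second moments add up to at most $Nw(uw+u^2w^2)\le2L\Lambda$.

By (6) and Bernstein's inequality, $\mathbb P(|H_v|>3L)\le n^{-20}$. Replace $H_v$ by zero on this event. This changes the sum with probability at most $n^{-19}$, and changes its mean by at most $n^{-18}$. The new sum deviates from its mean by more than $\mu/3$ with probability at most
$$2\exp\Big(-\frac1C\min\Big\{\frac{\mu^2}{L\Lambda},\frac\mu L\Big\}\Big)\le2\exp(-L/C').$$
The threshold in (4) is $\mu/2$. For large $C_0$, all direct and relay tests are therefore correct with probability $1-o(1)$.

**Convex step.** Since $w<1$, we have $m>Lr^2$. Together with (6), this shows that the first $N=\lceil m\rceil$ nodes contain $V_k$. The quoted result applies with $K=N/(4r)$. It fails with probability at most $L^{-10}$, and there are $O(\log n)$ stages.

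**Cost.** The number of pairs requested by a stage is at most a multiple of the prefactor $s^2$, $sm$ or $m^2$ of its term. The multiple is $4L^2$ at stage 0 and $4$ at later stages. The cost of a pair is at most the sum of its requested costs. The expected total is thus $O(L^2B+B\log n)$. ∎

## Appendix B. Proofs of Theorems 2 and 4

Write $\ell=\log n$ and $\eta=\sqrt\varepsilon=1/(C_1D^3\ell)$. Constants $C$ do not depend on $C_1$. We may assume $r\ge4$, and we refer to labels as colors.

Set $w_{ii}=0$. A pair is *heavy* if $w_e>\eta$, and *light* otherwise. Light pairs have $P_e\ge1/4$.

We first convert the budget into norm bounds on $(w_{ij})$. We then bound the low-degree error through a ratio of partition functions, and control that ratio by a recursion. Finally, we reveal a small set of labels so that the recursion applies.

### B.1. From the Budget to Norm Bounds

Given $s\in[r,n]$ and numbers $\kappa_i\ge1$, put $S=\{i:\kappa_i>1\}$. Split each row as
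$$w'_{ij}=w_{ij}\mathbf 1\{w_{ij}>\kappa_i\varepsilon r/s\},\qquad w''_{ij}=w_{ij}-w'_{ij}.$$
Let $\tau_i=\sum_jw'_{ij}$ and $\beta_i^2=\sum_j(w''_{ij})^2$. We call $(w_{ij})$ *$s$-tame* if the $\kappa_i$ can be chosen so that
$$\sum_{i\in S}\kappa_i\le2\varepsilon s,\qquad \tau_i\le\kappa_i\varepsilon r,\qquad \beta_i\le\kappa_i\varepsilon r^{3/2}\sqrt{2\ell/s}\quad\text{for all } i, \tag{7}$$
$$\sum_{i\notin S}\tau_i\le2\varepsilon rs,\qquad\sum_{i\notin S}\beta_i^2\le6\varepsilon^2r^4\ell. \tag{8}$$
Since $\eta\ge\varepsilon r/s$, a node $i\notin S$ then lies in at most $\tau_i/\eta\le\eta r$ heavy pairs.

**Lemma 1.** *If an allocation costs less than $\varepsilon\Gamma_\varepsilon(s)$, then $(w_{ij})$ is $s$-tame.*

*Proof.* Choose $0<G<\Gamma_\varepsilon(s)$ such that the cost is at most $\varepsilon G$. Set
$$\kappa_i=\max\Big\{1,\ \frac sG\sum_jc(w_{ij})\Big\}.$$
The first bound in (7) follows. By convexity, the numbers $x_j=w_{ij}/\kappa_i$ satisfy $\sum_jc(x_j)\le G/s$.

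Let $w_0=\varepsilon r/s$. The direct term gives $c(w_0)>G/s^2$. By convexity, $c(x)\ge xG/(s^2w_0)$ for $x\in[w_0,1]$. The $x_j$ that exceed $w_0$ therefore add up to at most $sw_0=\varepsilon r$.

For an integer $m\ge s$, the relay term shows that the $m$-th largest entry $x_{(m)}$ obeys
$$m\,c(x_{(m)})\le G/s<m\,c\big(\varepsilon r^{3/2}/\sqrt{sm}\big).$$
Hence $x_{(m)}^2\le\varepsilon^2r^3/(sm)$. The squares of the entries not exceeding $w_0$ add up to at most $sw_0^2+\varepsilon^2r^3\ell/s$. This proves (7).

Now apply the same reasoning to the list of all pairs, for which $\sum_ec(w_e)\le G$. The entries above $w_0$ add up to at most $s^2w_0=\varepsilon rs$. For $N\ge s^2$, the convex term with $m=\sqrt N$ shows that the $N$-th largest entry is at most $\varepsilon r^2/\sqrt N$. The squares of the entries not exceeding $w_0$ thus add up to at most $s^2w_0^2+2\varepsilon^2r^4\ell$. Each pair occurs in two rows, which gives (8). ∎

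### B.2. An Algebra for Low-Degree Estimation

Given a set of pairs, let $\mathcal A$ be the algebra of real polynomials in commuting variables $t_e$, modulo all $t_e^2$ and all monomials of degree greater than $D$. Its elements have the form $F=\sum_{|\alpha|\le D}F_\alpha t^\alpha$, where $\alpha$ is a set of pairs and $t^\alpha=\prod_{e\in\alpha}t_e$. An element is invertible if its constant term is nonzero.

The next lemma is a non-uniform version of the cumulant bound of Schramm & Wein (2022).

**Lemma 2.** *Let $y$ and $(Y_e)$ be jointly distributed bits. Let $A_e$ be $Y_e$ flipped independently with probability $P_e\in(0,1/2]$. Define*
$$\Psi=\frac{\mathbb E\big[y\prod_e(1+t_eY_e)\big]}{\mathbb E\big[\prod_e(1+t_eY_e)\big]}\in\mathcal A. \tag{9}$$
*Then every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E(f(A)-y)^2\ge\mathbb Ey-\sum_\alpha\Psi_\alpha^2\prod_{e\in\alpha}\frac{2w_e}{P_e}.$$

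*Proof.* Put $\theta_e=1-2P_e$. Take independent variables $N_e$ equal to $0,1,*$ with probabilities $P_e,P_e,\theta_e$. Realize $A_e$ as $Y_e$ when $N_e=*$, and as $N_e$ otherwise.

Let $\chi_e=(\mathbf 1\{N_e=1\}-\mathbf 1\{N_e=0\})/P_e$. Conditionally on $(y,Y)$,
$$\mathbb E\chi_e=0,\quad\mathbb E\chi_e^2=2/P_e,\quad\mathbb E[A_e-P_e]=\theta_eY_e,\quad\mathbb E[\chi_e(A_e-P_e)]=1.$$
Set $g=\sum_\alpha\Psi_\alpha\theta^\alpha\chi^\alpha$. For $|\alpha|\le D$, equation (9) gives
$$\mathbb E[g\,(A-P)^\alpha]=\theta^\alpha\sum_{\alpha'\subseteq\alpha}\Psi_{\alpha'}\mathbb EY^{\alpha\setminus\alpha'}=\theta^\alpha\,\mathbb E[yY^\alpha]=\mathbb E[y\,(A-P)^\alpha].$$
By linearity, $\mathbb E[gf]=\mathbb E[yf]$. Therefore
$$\mathbb E(f-y)^2=\mathbb E(f-g)^2+\mathbb Ey-\mathbb Eg^2.$$
Orthogonality of the $\chi^\alpha$ gives the stated value of $\mathbb Eg^2$. ∎

For $\lambda>0$, define a seminorm on $\mathcal A$ by
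$$\|F\|_\lambda=\sum_{d=0}^D|F|_d,\qquad|F|_d^2=\frac{\lambda^d}{d!}\sum_{|\alpha|=d}w^\alpha F_\alpha^2.$$
Since $d!\le D^d$ and $(1+1/D)^D\le3$,
$$\sum_\alpha8^{|\alpha|}w^\alpha F_\alpha^2\le\|F\|_{8D}^2,\qquad\|F\|^2_{(1+1/D)\lambda}\le3\|F\|_\lambda^2. \tag{10}$$

**Lemma 3.** *We have $\|FG\|_\lambda\le\|F\|_\lambda\|G\|_\lambda$. Moreover, if the $F_e$ are indexed by distinct pairs and $\sigma^2:=D\lambda\sum_ew_e\|F_e\|_\lambda^2<1$, then*
$$\Big\|\prod_e(1+t_eF_e)-1\Big\|_\lambda\le\frac\sigma{1-\sigma}.$$

*Proof.* Suppose $F$ and $G$ are homogeneous of degrees $d$ and $d'$. Each coefficient of $FG$ is a sum of $\binom{d+d'}d$ products. Cauchy–Schwarz gives $|FG|_{d+d'}\le|F|_d|G|_{d'}$, and summing over degrees proves the first claim.

Each coefficient of degree $d+1$ in $\sum_et_eG_e$ is a sum of at most $d+1$ terms. Hence $|\sum_et_eG_e|_{d+1}^2\le\lambda\sum_ew_e|G_e|_d^2$. Applying Cauchy–Schwarz over $d<D$ gives
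$$\Big\|\sum_et_eG_e\Big\|_\lambda^2\le D\lambda\sum_ew_e\|G_e\|_\lambda^2.$$
The partial products satisfy $\Pi_j-1=\sum_{i\le j}t_{e_i}F_{e_i}\Pi_{i-1}$. Thus $\|\Pi_j-1\|_\lambda\le\sigma\max_{i<j}\|\Pi_i\|_\lambda$. Induction gives $\|\Pi_j\|_\lambda\le1/(1-\sigma)$ and the second claim. ∎

### B.3. The Recursion

**Lemma 4.** *Let $(w_{ij})$ be $s$-tame, let $U\subseteq[n]\setminus S$, and let $r/2\le q\le r$. Let $R_1,\dots,R_q$ be disjoint subsets of $[n]\setminus U$ such that, for all $a\in[q]$ and $i\in U$,*
$$\sum_{v\in R_a}\kappa_v\le\frac sr,\qquad\sum_{v\in R_a:\ iv\text{ light}}w_{iv}\le20\eta\ell. \tag{11}$$
*Let $E_0$ be the set of pairs in $U\cup\bigcup_aR_a$ that meet $U$. Give $R_a$ color $a$. Color $U$ uniformly from $[q]$, subject to no heavy pair in $E_0$ being monochromatic. Let $Y_e$ indicate that $e$ is monochromatic.*

*For distinct $i,j\in U$, define $\Psi$ by (9), with $y=Y_{ij}$ and with products over the light pairs in $E_0$. Then $\|\Psi\|_{8D}\le30/r$.*

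*Proof.* Keep $t_e$ as a variable for light pairs, and set $t_e=-1$ for heavy pairs.

A *system* consists of a frozen set $J\subseteq U$, a color for each node of $J$, and a set $E\subseteq E_0$ of pairs that meet $U\setminus J$. The nodes of $U\setminus J$ are *free*. The partition function of the system is
$$Z=\sum_{z:\,U\setminus J\to[q]}\ \prod_{e\in E}(1+t_eY_e)\in\mathcal A.$$
Its constant term counts the colorings with no monochromatic heavy pair in $E$. This count is positive, because free nodes have heavy degree at most $\eta r<q$. So $Z$ is invertible.

For a free node $i$, let $Z[z_i=a]$ be the sum restricted to $z_i=a$, and define
$$\pi_i(a)=Z[z_i=a]/Z,\qquad\Delta_i(a)=q\pi_i(a)-1.$$

Put $\lambda_k=8D(1+1/D)^{-k}$, so that $(k+1)\lambda_k\le8D^2$. Let $x_i(J,a)$ be the maximum of $\|\Delta_i(a)\|^2_{\lambda_{|J|}}$ over all systems with frozen set $J$. We claim that
$$\|x(J,a)\|_\infty\le4,\qquad\|x(J,a)\|_2\le(|J|+1)\sqrt{rs}, \tag{12}$$
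where the vectors are indexed by $U\setminus J$.

We use downward induction on $k=|J|$. There is nothing to prove for $J=U$. Fix a system and a free node $i$, and write $\|\cdot\|=\|\cdot\|_{\lambda_k}$.

*Step 1: telescoping.* Delete all pairs at $i$ and freeze $i$ to color $a$. The resulting partition function does not depend on $a$.

Restore the pairs $ij\in E$ with $j$ free, one at a time. Restoring $ij$ multiplies the partition function by
$$1+t_{ij}\frac{1+\Delta_j^a}q=\Big(1+\frac{t_{ij}}q\Big)\big(1+\tilde t_{ij}\Delta_j^a\big).$$
Here $\Delta_j^a$ is $\Delta_j(a)$ in the system just before $ij$ is restored. The factor $\tilde t_{ij}$ equals $t_{ij}/q$ for a light pair and $-1/(q-1)$ for a heavy pair.

The factors $1+t_{ij}/q$ do not depend on $a$. Hence $q\pi_i(a)=\Phi_a/\bar\Phi$, where
$$\Phi_a=\prod_v(1+t_{iv})\prod_j(1+\tilde t_{ij}\Delta_j^a),\qquad\bar\Phi=\frac1q\sum_b\Phi_b.$$
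The first product is over the nodes $v\in R_a\cup J$ of color $a$ with $iv\in E$. By (10) and the induction hypothesis,
$$\|\Delta_j^a\|^2\le3x_j(J\cup\{i\},a)\le12.$$

*Step 2: the first bound in (12).* Let $\phi$ be the sum of $w_{iv}$ over the light pairs in the first product. By (11), $\phi\le20\eta\ell+k\eta$. Splitting row $i$ and using (12) gives
$$\sum_jw_{ij}\,x_j(J\cup\{i\},a)\le4\tau_i+\beta_i(k+2)\sqrt{rs}.$$
For the light factors of $\Phi_a$, the quantity in Lemma 3 therefore satisfies
$$\sigma^2\le D\lambda_k\phi+CD^3\,\frac{\tau_i+\beta_i\sqrt{rs}}{r^2}\le CD^3\eta\ell=\frac C{C_1}. \tag{13}$$
The second inequality uses (7) with $\kappa_i=1$. For the heavy factors of the second product,
$$h:=\sum_{j:\ ij\text{ heavy}}\frac{\|\Delta_j^a\|}{q-1}\le\frac{C\tau_i}{\eta r}\le C\eta. \tag{14}$$

Put $\rho_a=\|\Phi_a-1\|$. Call $a$ *blocked* if the first product contains a heavy pair. In that case $\Phi_a=0$ and $\rho_a=1$. At most a fraction $2\eta$ of the colors are blocked. For every other color, Lemma 3 gives
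$$\rho_a\le\frac{\exp(h)}{1-\sigma}-1\le2(\sigma+h)\le\frac18,$$
provided that $C_1$ is large.

The average $\bar\rho$ of the $\rho_a$ is thus at most $1/4$. The identity $\bar\Phi^{-1}=1-(\bar\Phi-1)\bar\Phi^{-1}$ then gives $\|\bar\Phi^{-1}\|\le4/3$. Consequently,
$$\|\Delta_i(a)\|\le\tfrac43(\rho_a+\bar\rho)<2. \tag{15}$$

*Step 3: the second bound in (12).* Let $W_i(a)=\sum_{v\in R_a\cup J}w_{vi}$. If $a$ is blocked, then $W_i(a)>\eta$. In every case $D\lambda_k\phi\le\min(1,W_i(a)/\eta)$. So (13) and (14) give
$$\rho_a^2\le\zeta_i(a):=C\left[\min\Big(1,\frac{W_i(a)}\eta\Big)+\frac{\tau_i}{\eta r}+\frac{D^3\beta_i\sqrt{rs}}{r^2}\right].$$
The right side depends on the system only through $J$. By (15),
$$x_i(J,a)\le4\zeta_i(a)+\frac4q\sum_b\zeta_i(b),\qquad\text{so}\qquad\|x(J,a)\|_2\le8\max_b\|\zeta(b)\|_2.$$

We bound the three terms of $\zeta(a)$ in turn. Split $W(a)=W'+W''$ according to the splitting of the rows $v$. By (11), $\sum_{v\in R_a\cup J}\kappa_v\le(k+1)s/r$. So (7) and the triangle inequality give
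$$\|W'\|_1\le(k+1)\varepsilon s,\qquad\|W''\|_2\le(k+1)\varepsilon\sqrt{2\ell rs}.$$
Since $\min(1,x)^2\le x$ for $x\ge0$, the first term has Euclidean norm at most
$$\sqrt{\|W'\|_1/\eta}+\|W''\|_2/\eta\le C(k+1)\sqrt{\eta rs}.$$
By (7) and (8), $\sum_{i\in U}\tau_i^2\le2\varepsilon^2r^2s$, so the second term has norm at most $\eta\sqrt{2s}$. By (8), the third has norm at most $D^3\varepsilon\sqrt{6\ell rs}\le3\eta\sqrt{rs}$.

Altogether, $\|x(J,a)\|_2\le C\sqrt\eta\,(k+1)\sqrt{rs}$. This proves (12) for large $C_1$.

*Step 4: two nodes.* Start from the system with $J=\emptyset$ and $E=E_0$. Let $\pi_j^a$ be the marginal of $j$ after freezing $i$ to color $a$ and keeping all pairs that meet $U\setminus\{i\}$. Then $\Psi=\sum_a\pi_i(a)\pi_j^a(a)$. By (10) and (12),
$$\|\Psi\|_{8D}\le q\cdot\frac3q\cdot\frac{1+\sqrt{12}}q\le\frac{30}r.\qquad∎$$

### B.4. Proof of Theorem 2

Choose $s$ such that the cost is less than $\varepsilon\Gamma_\varepsilon(s)$, and apply Lemma 1.

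**The revealed nodes.** Let $R$ consist of $S$ and the endpoints of all monochromatic heavy pairs. Each pair is monochromatic with probability $1/r$, so
$$\mathbb E\sum_{v\in R}\kappa_v\le2\varepsilon s+\sum_{i\notin S}\frac{\tau_i}{\eta r}\le4\eta s.$$
Let $R_a=\{v\in R:z_v=a\}$. Call a color *good* if $\sum_{v\in R_a}\kappa_v\le s/r$, and *bad* otherwise. The expected number of bad colors is at most $4\eta r$. Let $U$ be the set of nodes outside $R$ whose colors are good.

We check the second condition in (11). Let $i\notin S$ and let $a$ be good. The entries $w''_{iv}$ with $v\in R_a$ add up to at most $(s/r)(\varepsilon r/s)=\varepsilon$. The other light entries contribute at most
$$\sum_{v:\ iv\text{ light}}w'_{iv}\mathbf 1\{z_v=a\}.$$
For fixed $i$ and $a$, this is a sum of independent variables in $[0,\eta]$, with mean at most $\varepsilon$. By the Chernoff bound, it exceeds $19\eta\ell$ with probability at most $n^{-18}$.

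Let $\mathcal E$ be the event that at least $r/2$ colors are good and that (11) holds for all good colors and all $i\in U$. Then $\mathbb P(\mathcal E^c)\le8\eta+n^{-16}$.

**The conditional model.** Condition on $U$ and on all labels outside $U$. These determine $R$, the good colors and the event $\mathcal E$.

The compatible colorings of $U$ are exactly those that use good colors and make no heavy pair meeting $U$ monochromatic. Indeed, every such coloring produces the same $R$, the same good colors and the same $U$. On $\mathcal E$, the conditional law is therefore the one in Lemma 4.

Every pair other than the light pairs of $E_0$ now has a known value of $Y^*$. Conditioning also on the observations at those pairs does not change the law of the remaining variables. Each $f_e$ remains a polynomial of degree at most $D$ in the remaining observations.

For light pairs, $2w_e/P_e\le8w_e$. Lemma 2, Lemma 4 and (10) show that, on $\mathcal E$ and for $e\subseteq U$, the conditional error of $f_e$ is at least the conditional mean of $Y_e^*$ minus $900/r^2$. Hence
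$$\mathbb E\sum_e(f_e-Y_e^*)^2\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e\subseteq U}Y_e^*\Big]-\frac{900}{r^2}\binom n2. \tag{16}$$

**The omitted pairs.** With probability at least $1-n^{-10}$, all clusters have at most $2n/r$ nodes. On that event $\sum_eY_e^*\le n^2/r$, and
$$\sum_{e\not\subseteq U}Y_e^*\le\frac{2n}r\Big(|R|+\frac{2n}r\,\#\{\text{bad colors}\}\Big).$$
The expectation on the right of (16) is thus at least $\mathbb E\sum_eY_e^*-C\eta n^2/r-n^{-7}$. Since $\mathbb E\sum_eY_e^*=\binom n2/r$ and $\eta\le1/\log n$, this proves (5). ∎

### B.5. Proof of Theorem 4

The hypothesis forces $P_e>0$ almost surely. Condition on $P$ and apply Lemma 2 with $y=Y_e^*$. The coefficients $\Psi_\alpha$ depend only on the prior. Averaging over the independent $P_e$ gives
$$\mathbb E(f_e-Y_e^*)^2\ge\frac1r-\sum_\alpha(8\bar w)^{|\alpha|}\Psi_\alpha^2,\qquad\bar w=\frac{\varepsilon r^2}n\le\varepsilon.$$
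The matrix with off-diagonal entries $\bar w$ has no heavy pairs. It is $r$-tame with all $\kappa_i=1$, because $\tau_i=0$, $\beta_i\le\sqrt n\,\bar w\le\varepsilon r$ and $\sum_i\beta_i^2\le\varepsilon^2r^4$.

Apply Lemma 4 to this matrix with $U=[n]$, $q=r$ and empty sets $R_a$. By (10), the sum above is at most $900/r^2$. ∎

## Appendix C. Proof of Theorem 3

**(a)** Measure all pairs at level $w=Lr/n$, and maximize $\sum_e(X_e-w/2)Y_e$ over all clusterings $Y$. Put $K=n/(2r)$. Suppose that $Y$ differs from $Y^*$ on $h>0$ pairs. By (3) and Bernstein's inequality, $Y$ scores at least as well as $Y^*$ with probability at most $\exp(-Lh/(CK))$.

We now count such $Y$. In each true cluster, choose a largest intersection with a cluster of $Y$ and call it the *core*. A node outside the cores lies in at least $K/2$ disagreeing pairs, so there are at most $4h/K$ such nodes.

Call a core *merged* if its $Y$-cluster contains another core. At most $4h/K$ merged cores are proper subsets of their true clusters. Each of the others has at least $K$ nodes that lie in disagreeing pairs, so there are at most $2h/K$ of them.

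The clustering $Y$ is determined by listing the non-core nodes and the merged cores, each with a fixed representative of its $Y$-cluster, chosen in a core when possible. The list is nonempty and has at most $10h/K$ items. Thus $h\ge K/10$, and there are at most $(2n^2+1)^{10h/K}$ choices of $Y$. For large $C_0$, a union bound completes the proof.

**(b)** Put $x=r/(200n)$. Some node $i$ has $\sum_jc(w_{ij})<nc(x)$. By Jensen's inequality, $\sum_jw_{ij}\le r/200$.

Reveal all other labels, together with an unordered pair $\{a,b\}$ consisting of $z_i$ and a uniformly chosen different label. The two candidates are equally likely, and with probability $1-o(1)$ they give different clusterings.

The Hellinger affinity between the two laws of $A$ is $\prod_{j:z_j\in\{a,b\}}\sqrt{1-w_{ij}}$. Their squared total variation distance is therefore at most $\sum_{j:z_j\in\{a,b\}}w_{ij}$, which has mean at most $1/100$. Every decoder errs with probability at least $0.45-o(1)$. ∎
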